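\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\renewcommand{\P}{\mathbb P}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mist}{mist}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\Tag}{Tag}
\DeclareMathOperator{\acc}{acc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Generating Graph Languages under Announced Schedules:\\ A Standard-Model Equivalence with PAC Learning}
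\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Shi, Jiang and Gao~\cite{LHSJG} showed that the graphs of a random oracle can be generated without mistakes by unbounded search, yet force exponentially many mistakes on every polynomial-query generator. We identify the standard-model assumption behind hardness of this kind. We consider efficiently computable graph languages whose indices arrive in an order announced in advance, such as the canonical order. All such families have polynomial-time generators making $\poly+O(W^{1-\alpha})$ expected mistakes in $W$ rounds, for some $\alpha>0$, \emph{if and only if} polynomial-size circuits are PAC learnable. If circuits are not learnable, one explicit family of closure dimension zero defeats every polynomial-time generator for any polynomial number of rounds, on some target and announced order, at infinitely many lengths. A second equivalence matches total mistakes with sample complexity, when both are polynomial in the seed length and the logarithm of the input length. The main step turns any realizable, improper, polynomial-time PAC learner for circuits into a worst-case predictor along a known input sequence. Relative to an oracle, natural proofs cannot take the place of the learner.
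\end{abstract}

\section{Introduction}

Generating from a language and learning it are different problems. With unlimited computation, the first is easier. Every countable collection of infinite languages can be generated in the limit~\cite{KM}, although identification from positive data often fails~\cite{Gold}. A collection of $2^\lambda$ languages can even be generated with $O(\lambda)$ mistakes in total~\cite{KPR}.

Li, Han, Shi, Jiang and Gao~\cite{LHSJG} showed how much of this can be lost to bounded computation. Their languages are the graphs of the rows of a random oracle. The collection has closure dimension zero and an unbounded generator never errs on it, but every polynomial-query generator makes exponentially many mistakes under the canonical enumeration. They ask what a separation without the oracle would require. Their list of sufficient conditions includes unpredictability for a random seed, which is a cryptographic requirement. Their conclusion, however, is a worst-case one: each generator fails on some target.

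We ask which assumption is both necessary and sufficient for such worst-case hardness. When the order of the indices is known in advance, the answer is the hardness of PAC learning~\cite{Valiant}.

\paragraph{One obstacle in each direction.}
A PAC learner is tested on the distribution on which it was trained. It promises nothing about position $t+1$ of a sequence after seeing positions $1,\dots,t$, so learning does not evidently give generation. A generator chooses its own test point and may always choose an easy one, so generation does not evidently give learning.

\paragraph{Main results.}
For a polynomial-time function $F$ and a seed $b\in\bits^\lambda$, let
\[
L_b=\{\tuple{\lambda,i,F(b,i)}:i\in\N\}.
\]
The indices arrive in an announced order $\pi$ with $\pi_t\le 2^nt$. The values are revealed one at a time, and the generator has time $\poly(\lambda,n,t)$ in round $t$.
\begin{itemize}
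\item \textbf{Generation and learning} (Theorem~\ref{thm:main}). Circuits are PAC learnable if and only if, for some $\alpha>0$, every such family has a generator with $\poly(\lambda,n)+O(W^{1-\alpha})$ expected mistakes in $W$ rounds, on every target and announced order.
\item \textbf{A complete family} (Theorem~\ref{thm:main}). There is an explicit family with closure dimension zero and a zero-mistake unbounded generator that has the following property. Producing even one valid output in polynomially many rounds, with inverse-polynomial probability on every target and announced order, is as hard as PAC learning circuits.
\item \textbf{Total mistakes} (Theorem~\ref{thm:total}). All such families can be generated with $\poly(\lambda,\log n)$ expected mistakes over the whole infinite run if and only if all efficient classes with $\lambda$-bit concepts and $n$-bit inputs can be learned in polynomial time from $\poly(\lambda,\log n)$ examples.
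\end{itemize}
In particular, any standard-model version of the canonical-enumeration theorem of~\cite{LHSJG}, with efficiently computable rows, would prove that PAC learning is hard. A relativizing argument cannot strengthen this conclusion to the existence of one-way functions (Theorem~\ref{thm:barrier}).

\subsection{Technique overview}

\paragraph{Unpredicted blocks are pads.}
Cut the values into blocks. Before each block, try to write down a short list that contains it. A block that is on its list costs few mistakes, by plurality voting. We build the lists by Goldreich--Levin decoding~\cite{GL}. A short linear hash of any \emph{missed} block then looks random to a test of our choice, so it can serve as a one-time pad. Anyone who knows the seed can remove the pad.

\paragraph{The pads hide their own locations.}
Suppose many blocks are missed. Use their pads to encrypt many random bits. A PAC learner that sees a few of the bits learns the decoder and predicts the others, which contradicts the security of the pads. The difficulty is that the decoder must know which blocks were missed. This set is too large to hardwire. We cannot publish it either, since the list for one block is built before later misses are known. Instead, each missed block encrypts a pointer to the next. At any moment only one pointer leads into the future, and we can try all its values.

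\paragraph{A tree makes the decoder small.}
Following a chain of $N$ pointers takes a circuit of size at least $N$, and a learner for such circuits may need more than $N$ examples. We replace the chain by a tree of constant depth and large degree. Only constantly many pointers then lead into the future, while the size of the decoder is an arbitrarily small power of $N$.

\paragraph{Authentication removes the choice of index.}
For the converse, we put the instances of a learning problem into a tree. The labels at each node form a one-time key that authenticates the instances at its children. Unauthenticated indices of feasible length all carry one secret value. A valid output must therefore predict labels, forge a tag, or guess the secret. Each is unlikely when the labels are random.

\subsection{Computational context}

For individual families under adversarial enumerations, efficient generation and PAC learning are incomparable, assuming injective one-way functions~\cite{JKO}. The same paper proves standard-model hardness of generation from one-way functions. Our equivalences concern all efficient families at once, and both reductions change the class.

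The closest positive result is due to Hirahara and Nanashima~\cite{HN}. They extrapolate the output of any efficient randomized machine, assuming that time-bounded Kolmogorov complexity can be efficiently approximated. Their sources are more general than ours, but we know of no way to obtain their hypothesis from a PAC learner, whose sample size may be any polynomial in the size of the target. Combining linear hashes, hybrid arguments and list decoding is a method of that line of work~\cite{Hir,HN}. The new ingredients here are the encrypted pointers and their local decoding, which absorb the polynomial loss.

Prediction along a known input sequence is transductive online learning~\cite{BKM}. Kakade and Kalai~\cite{KK} reduce it to \emph{proper} batch learning, and later work studies access to empirical risk minimization oracles~\cite{AHR,Wu}. Our learner may be improper and need only handle noiseless data. Blum~\cite{Blum} separates PAC from online learning for a particular class, assuming one-way functions. Learning to sample from independent examples is studied in~\cite{Xiao,DDS,KLZ}.

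Our converse assembles known tools: one-time authentication~\cite{WC}, the authentication trees used for signatures~\cite{Goldreich}, and the connection between learning and refutation~\cite{DLS,Vadhan}. Signatures were used for hardness of generation in~\cite{DDS,JKO}.

\begin{table}[ht]
\centering\small
\caption{The nearest results and their hypotheses.}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Reference & Setting & Result\\
\midrule
\cite{LHSJG} & graph languages, precommitted order & hard relative to a random oracle\\
\cite{JKO} & finite languages, adversarial order & hard if one-way functions exist\\
\cite{HN} & efficiently sampled sequences & easy if time-bounded Kolmogorov complexity is approximable\\
\cite{KK} & labels of a known input sequence & easy given proper batch learning\\
\midrule
This paper & efficient graph languages, announced order & easy if and only if circuits are PAC learnable\\
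\bottomrule
\end{tabularx}
\end{table}

\paragraph{Scope.}
The equivalences quantify over all announced orders. For the canonical order alone we prove only that learning implies generation. The separation obtained from hardness of learning is superpolynomial rather than exponential. It holds at infinitely many lengths, and its order is chosen together with its target.

\paragraph{Organization.}
Section~\ref{sec:model} gives the model and tools, and Section~\ref{sec:main} proves both equivalences. Section~\ref{sec:beyond} treats private schedules and states the oracle barrier, which is proved in Appendix~\ref{app:barrier}. Section~\ref{sec:disc} lists open problems.

\section{Model and preliminaries}\label{sec:model}

Logarithms are binary, $\N=\{1,2,\dots\}$, and $[M]=\{1,\dots,M\}$. Algorithms are uniform and randomized. They are clocked, so they halt with an output of the right format even when a promise on their input fails. The size of a circuit includes its inputs and outputs.

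\subsection{Generation under announced schedules}

\begin{definition}[Efficient graph family]
An \emph{efficient graph family} is given by a function $F(b,i)\in\bits^{|b|}$ computable in time $\poly(|b|+\log i)$. Its languages are $L_b=\{\tuple{|b|,i,F(b,i)}:i\in\N\}$. It has a \emph{common core} if $\bigcap_{b\in\bits^\lambda}L_b$ is infinite for every $\lambda$.
\end{definition}

Efficiency is requirement (R1) of~\cite{LHSJG}, and a common core gives their (R2) and (R3). With a common core, the languages containing any realizable nonempty set of examples have an infinite intersection. Hence the closure dimension~\cite{RLT} is zero. An unbounded generator makes no mistakes under any enumeration by always choosing an unrevealed point of the core.

\begin{definition}[Generation game]
A \emph{schedule of width $n\ge1$} is a permutation $\pi$ of $\N$ with $\pi_t\le2^nt$ for all $t$. Fix such a schedule and a seed $b\in\bits^\lambda$, and put $x_t=\tuple{\lambda,\pi_t,F(b,\pi_t)}$. The schedule is \emph{announced}: the generator receives $1^\lambda$, $1^n$ and oracle access to $t\mapsto\pi_t$. In round $t\ge0$ it has seen $x_1,\dots,x_t$ and outputs $a_t$. It may keep state and gets no feedback. The output is \emph{valid} if $a_t\in L_b\setminus\{x_1,\dots,x_t\}$, and is a \emph{mistake} otherwise.

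We write $\mist_{<W}$ for the number of mistakes in rounds $t<W$, and $\mist$ for the total. A \emph{polynomial-time generator} computes $a_t$ in time $\poly(\lambda,n,t)$.
\end{definition}

The canonical schedule $\pi_t=t$ has width $1$, and announcing it adds no information.

\subsection{PAC learning}

\begin{definition}[Learners]
An \emph{efficient class} is a polynomial-time function $f_b(x)\in\bits$ of $b\in\bits^\lambda$ and $x\in\bits^n$. A \emph{learner} receives $\lambda,n,\varepsilon,\delta$ and independent examples $(x,f_b(x))$, with $x$ drawn from an arbitrary distribution. In time $\poly(\lambda,n,1/\varepsilon,1/\delta)$ it outputs a circuit that, with probability at least $1-\delta$, has error at most $\varepsilon$ on that distribution. It is \emph{seed-efficient} if it uses $\poly(\lambda,\log n,1/\varepsilon,1/\delta)$ examples.
\end{definition}

We say that \emph{circuits are PAC learnable} if there is a learner for the class in which $b$ encodes a Boolean circuit. In that case there is an integer $c\ge1$ such that $s^c$ examples suffice for circuits of size $s\ge2$ at $\varepsilon=\delta=1/16$.

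\subsection{Standard tools}

\begin{fact}[Plurality voting~\cite{Littlestone}]\label{fact:vote}
Given a nonempty list $\Lambda$ of candidate sequences, predict the most common next value among the candidates that agree with all values so far. Each wrong prediction at least halves the number of these survivors. So at most $1+\log|\Lambda|$ predictions made from $\Lambda$ are wrong.
\end{fact}

\begin{fact}[Boosting~\cite{Schapire}]\label{fact:boost}
Suppose that, for every concept and distribution, a polynomial-time algorithm uses $m$ examples and outputs a circuit of expected accuracy at least $1/2+\gamma$, where $1/\gamma\le\poly(\lambda,n)$. Then the class has a learner using $\poly(m,1/\gamma,1/\varepsilon,1/\delta)$ examples.
\end{fact}

To obtain the usual weak learner from this hypothesis, note that one run has accuracy at least $1/2+\gamma/2$ with probability at least $\gamma$. Repeat it and validate on fresh examples.

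\begin{fact}[Goldreich--Levin~\cite{GL}]\label{fact:GL}
Given access to a randomized procedure $P:\F_2^\ell\to\F_2$, one can output in time $\poly(\ell/\gamma)$ a list with the following property. Each fixed $y$ with $\P_r[P(r)=r\cdot y]\ge1/2+\gamma$ is on the list with probability at least $1/2$.
\end{fact}

We use the standard extension to several bits.

\begin{lemma}[List decoding from a test]\label{lem:GL}
Given access to a randomized test $D$ on $\F_2^{K\times\ell}\times\F_2^K$, one can output in time $\poly(\ell2^K/\gamma)\log(2/\beta)$ a list that contains, with probability at least $1-\beta$, any fixed $y$ satisfying
\[
\bigl|\P[D(R,Ry)=1]-\P[D(R,C)=1]\bigr|\ge\gamma .
\]
Here $R$ and $C$ are uniform and independent.
\end{lemma}

\begin{proof}
Let $d(R,C)$ be the acceptance probability. Fourier expansion in $C$ writes the difference as
\[
\sum_{a\ne0}\E\bigl[d(R,C)(-1)^{a\cdot C+a^{\top}Ry}\bigr],
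\]
so some term has absolute value at least $\gamma2^{-K}$. For this $a$ and an input $r$, sample $C$ uniformly and $R$ uniformly subject to $a^\top R=r$. Output $a\cdot C$ if $D$ accepts, and a random bit otherwise. This procedure or its negation predicts $r\cdot y$ with advantage at least $\gamma2^{-K-1}$. Apply Fact~\ref{fact:GL} to every $a\ne0$ and both signs, repeating $\lceil\log(1/\beta)\rceil$ times.
\end{proof}

\section{The equivalence}\label{sec:main}

We first construct lists whose misses can be used as pads, and a test that breaks those pads with a learner. A chain of pointers then bounds total mistakes under seed-efficient learning, and a tree of pointers handles ordinary learning. The converse and the two theorems follow.

\subsection{Missed blocks as pads}

Let $Y_1,\dots,Y_M\in\F_2^\ell$ be fixed strings, revealed in order. A \emph{record} is a pair in $\F_2^{K\times\ell}\times\F_2^K$.

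\begin{definition}[Causal scheme]
A \emph{scheme} consists of a random string $\omega$, a randomized test $D(\omega,\rho_1,\dots,\rho_M)$ on records, and messages $\mu_j(I,\omega)\in\F_2^K$ for all $j\in I\subseteq[M]$. For a fixed set $I$, let $\acc(I)$ be the acceptance probability of $D$ when
\[
\rho_j=\bigl(R_j,\;R_jY_j+\mu_j(I,\omega)\bigr)\qquad(j\in I),
\]
where the matrices $R_j$ and the records outside $I$ are uniform and independent of each other and of $\omega$.

The scheme is \emph{$B$-causal} if there is an algorithm $\Psi$ such that, whenever $i\in I$, some \emph{hint} $\xi\in\bits^B$ satisfies
\[
\Psi(I\cap[i],\xi,\omega)=\bigl(\mu_j(I,\omega)\bigr)_{j\in I\cap[i]}\qquad\text{for all }\omega .
\]
\end{definition}

Thus the messages up to block $i$ depend on the later part of $I$ through only $B$ bits.

\begin{lemma}[Missed blocks are pads]\label{lem:pad}
Let $\Theta$ be a finite list of $B$-causal schemes in which sampling $\omega$ and running $D$ and $\Psi$ take time at most $\tau$. Put $\Delta=\ell M2^{K+B}|\Theta|/\beta$. There is an online algorithm that, after seeing $Y_1,\dots,Y_{i-1}$, outputs a list $\Lambda_i$ of size $\poly(\Delta)$ in time $\poly(\Delta,\tau)$. With probability at least $1-\beta$, its set of misses $I=\{i:Y_i\notin\Lambda_i\}$ satisfies
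\[
|\acc(I)-\acc(\varnothing)|\le1/8\qquad\text{for every scheme in }\Theta .
\]
\end{lemma}

\begin{proof}
At step $i$ the algorithm knows its earlier misses $J=I\cap[i-1]$. For each scheme $\theta$ and hint $\xi$, it forms the following test $D_{i,\theta,\xi}(R,C)$.
\begin{enumerate}
\item Sample $\omega$ and compute $(\mu_j)_{j\in J\cup\{i\}}=\Psi(J\cup\{i\},\xi,\omega)$.
\item For $j\in J$, set $\rho_j=(R_j,R_jY_j+\mu_j)$ with a fresh uniform $R_j$.
\item Set $\rho_i=(R,C+\mu_i)$, choose all other records uniformly, and run $D$.
\end{enumerate}
This uses only revealed strings. Apply Lemma~\ref{lem:GL} to each test, with $\gamma=1/(8M)$ and failure probability $\beta/(M2^B|\Theta|)$. Let $\Lambda_i$ be the union of the lists.

The tests at step $i$ are determined before the coins of that step are drawn. By a union bound, with probability at least $1-\beta$ the following holds at every step: if some $D_{i,\theta,\xi}$ has advantage at least $\gamma$ on $Y_i$, then $Y_i\in\Lambda_i$. Fix such a run. Now $I$ is a fixed set, and for $i\in I$ all the tests have advantage below $\gamma$.

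Fix a scheme $\theta$. For $0\le i\le M$, let hybrid $i$ be the experiment, with fresh randomness, in which the records in $I\cap[i]$ encrypt the messages $\mu_j(I,\omega)$ and all other records are uniform. Hybrids $0$ and $M$ accept with probabilities $\acc(\varnothing)$ and $\acc(I)$. If $i\notin I$, hybrids $i-1$ and $i$ coincide. If $i\in I$, let $\xi$ be the hint for $(I,i)$. Then $D_{i,\theta,\xi}(R,RY_i)$ is hybrid $i$, and $D_{i,\theta,\xi}(R,C)$ with uniform $C$ is hybrid $i-1$. The total difference is at most $M\gamma=1/8$.
\end{proof}

All our schemes use the same kind of test. Take a learner that uses $m$ examples at $\varepsilon=\delta=1/16$, and a power of two $N\ge4m$. Let $\omega=(z,\omega')$, where $z\in\bits^N$ is uniform and independent of $\omega'$. Suppose instances $u_1,\dots,u_N$ are computed from the records and $\omega'$, without access to $z$. The \emph{learning test} draws $k_0,\dots,k_m$ independently and uniformly from $[N]$. It trains on $(u_{k_j},z_{k_j})_{j=1}^m$, and accepts if the hypothesis maps $u_{k_0}$ to $z_{k_0}$.

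\begin{lemma}[A learner breaks decodable pads]\label{lem:test}
Suppose that, with probability at least $15/16$ in the experiment defining $\acc(I)$, some concept in the learner's class maps $u_k$ to $z_k$ for every $k$. Then $\acc(I)-\acc(\varnothing)\ge3/16$.
\end{lemma}

\begin{proof}
When such a concept exists, the PAC guarantee applies to the distribution of $u_k$ for uniform $k$. Hence $\acc(I)\ge13/16$. With uniform records, the instances are independent of $z$. Unless $k_0\in\{k_1,\dots,k_m\}$, the test then accepts with probability $1/2$. Hence $\acc(\varnothing)\le1/2+m/(2N)\le10/16$.
\end{proof}

\subsection{A chain of pointers}

\begin{proposition}[Total mistakes]\label{prop:chain}
Suppose every efficient class has a seed-efficient learner. Then every efficient graph family has a polynomial-time generator with $\E[\mist]\le\poly(\lambda,\log n)$ on every seed and every announced schedule of width $n$.
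\end{proposition}

\begin{proof}
In round $t$ the generator predicts $x_{t+1}$, whose index it knows. A correct prediction is valid. From position $2^\lambda$ on, it has time to apply Fact~\ref{fact:vote} to the list of all seeds, at a cost of at most $\lambda+1$ mistakes. It remains to treat the epoch of positions $T,\dots,2T-1$ for each $T=2^e$ with $0\le e<\lambda$.

\smallskip
\textbf{Step 1 (few misses at each scale).}
Fix a power of two $L\le T$ and cut the epoch into $M=T/L$ blocks. Let $X_j$ be the announced indices of block $j$, and let $Y_j\in\bits^{L\lambda}$ be their values.

For $I=\{i_1<i_2<\cdots\}$, the message of block $i_k$ is $(z_k,i_{k+1})$, with $0$ in place of an entry that does not exist. The successor of $i$ in $I$ serves as the hint. So the scheme is causal with $K,B=O(\log2M)$. Its instances are
\[
u_k=(k,X_1,\dots,X_M,\rho_1,\dots,\rho_M).
\]
For $k\le M$ they can be encoded at a common length $n'=\poly(\lambda,n,T)$.

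Consider the concept with $2\lambda$-bit seed $(b,i_1)$ that acts on $u_k$ as follows. It starts at block $j=i_1$, computes $Y_j$ from $b$ and $X_j$, decrypts $\rho_j$, and follows the pointer. At the $k$th block visited it outputs the decrypted bit. On malformed data it outputs $0$. These concepts form one efficient class, which depends only on $F$. Its learner uses
\[
m=\poly(\lambda,\log n')=\poly(\lambda,\log n)
\]
examples, because $T<2^\lambda$. Use one such bound $m$ for all scales, and let $N$ be the least power of two with $N\ge4m$.

If $N\le M$, run Lemma~\ref{lem:pad} with the learning test and $\beta=1/((e+1)T)$. For any $I$ with $|I|\ge N$, the concept $(b,i_1)$ always maps every $u_k$ to $z_k$. By Lemma~\ref{lem:test}, such an $I$ violates the conclusion of Lemma~\ref{lem:pad}. So fewer than $N$ blocks are missed, except with probability $\beta$. If $N>M$, the same bound holds with empty lists. All lists have size $\poly(\lambda,T)=2^{O(\lambda)}$ and take time $\poly(\lambda,n,T)$ to compute.

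\smallskip
\textbf{Step 2 (combining the scales).}
Run all $e+1$ scales together. Their blocks form a binary tree. At each position, use plurality voting in the longest block that contains the position and still has a surviving candidate. If there is no such block, predict arbitrarily.

Suppose Step 1 succeeds at every scale, so that at most $(e+1)N$ blocks are missed. A block other than the root is used only if its parent has no survivor, which means that the parent was missed. Hence at most $1+2(e+1)N$ blocks are used, and each causes $O(\lambda)$ mistakes by Fact~\ref{fact:vote}. An arbitrary prediction occurs only at a missed block of length one. The failure event adds at most one expected mistake. Summing over the epochs gives $\E[\mist]\le\poly(\lambda,\log n)$.
\end{proof}

\subsection{A tree of pointers}

The decoder above has a short seed but a large circuit. To use an ordinary learner, we need a decoder that reads few records.

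Let $M=Q^h$ and identify $[M]$ with $[Q]^h$ in lexicographic order. Blocks are the leaves of a $Q$-ary tree whose nodes are the prefixes. An \emph{offset} is a tuple $\theta=(\theta_0,\dots,\theta_{h-1})$ with $\theta_d\in[Q]^{h-d}$. The \emph{anchor} of a node $v$ of depth $d<h$ is the block $\anc(v)=v\theta_d$, obtained by concatenation. A leaf is its own anchor.

Given $I\subseteq[M]$, the root is \emph{live} if its anchor is in $I$. A child $v$ of $u$ is \emph{live} if $u$ is live, $\anc(v)\in I$, and $\anc(u)$ precedes every block below $v$.

\begin{lemma}[Dense sets contain live trees]\label{lem:tree}
Let $\eta=Q^{-1/(h+1)}$. If $|I|\ge4h\eta M$, then some offset gives at least $M/Q$ live leaves.
\end{lemma}

\begin{proof}
For $w\in I$ and $0\le d<h$, put
\[
A_d(w)=\{y\in I:\ y_{\le d}=w_{\le d},\ y_{d+1}<w_{d+1}\}.
\]
The leaf $w$ is live exactly when $w_{\le d}\theta_d\in A_d(w)$ for every $d$. For a uniform offset this has probability $\prod_d|A_d(w)|/Q^{h-d}$.

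Call $w$ \emph{$d$-poor} if $|A_d(w)|<\eta Q^{h-d}$. Below a fixed node of depth $d$, let $w$ be the last $d$-poor element, if there is one. Every $d$-poor element below that node lies in $A_d(w)$ or below the same child as $w$. So there are at most $\eta Q^{h-d}+Q^{h-d-1}\le2\eta Q^{h-d}$ of them. Over all nodes and depths, at most $2h\eta M$ elements are poor. At least $\eta M$ elements of $I$ remain, and each is live with probability at least $\eta^h$. The expected number of live leaves is therefore at least $\eta^{h+1}M=M/Q$.
\end{proof}

\begin{proposition}[From batch learning to sequential prediction]\label{prop:predict}
Suppose circuits are PAC learnable, with sample exponent $c$. Put $h=6c+3$ and $\alpha=(h+1)^{-2}$. There is an online algorithm with the following guarantee for every sufficiently large power of two $Q$.

Let $g$ be an unknown multi-output circuit of size at most $Q$, with known input and output lengths. Given any sequence of $T=Q^{h+1}$ inputs in advance, the algorithm predicts each value of $g$ on the sequence from the earlier values. It runs in time $\poly(Q)$ and makes $O(T^{1-\alpha})$ wrong predictions in expectation.
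\end{proposition}

\begin{proof}
Implicit constants may depend on $h$. Cut the sequence into $M=Q^h$ blocks of length $Q$. Let $X_j$ be the inputs of block $j$ and $Y_j$ their values. Each has at most $Q^2$ bits. We define one scheme for each of the at most $Q^{h^2}$ offsets.

\smallskip
\textbf{Step 1 (messages).}
Let $N=Q^{h-2}$. Arrange the leaves in a fixed array with $Q^2$ rows and $N$ columns. The string $\omega'$ specifies an independent uniform cyclic shift of each row. Let $S_k$ be the $k$th column after shifting. The sets $S_1,\dots,S_N$ partition the leaves, and each $S_k$ consists of one independent uniform leaf from every row.

The \emph{note} of a live node $v$ has three entries:
\begin{itemize}
\item the last digit of its first live child;
\item the last digit of its next live sibling;
\item the bit $z_k$, if $v$ is a leaf in $S_k$.
\end{itemize}
Entries that do not exist are $0$. The message of a block $j\in I$ has one field for each depth $0\le d\le h$. Field $d$ holds the note of $j_{\le d}$ if that node is live and has anchor $j$, and is zero otherwise. Thus $K=O(\log Q)$.

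\smallskip
\textbf{Step 2 (causality).}
Fix $i\in I$. The precedence condition in the definition of a live node depends only on the offset. When it holds along a path, the anchors increase along that path. Hence $I\cap[i]$ determines which nodes with anchor at most $i$ are live.

For each of the $h$ proper prefixes $u$ of $i$, let the hint name the first live child of $u$ whose anchor exceeds $i$, or say that there is none. This takes $B=O(\log Q)$ bits and does not depend on $\omega$.

Let $v$ be live with $\anc(v)\le i$. A pointer in its note names a child of a node $u$, where $u$ is $v$ or the parent of $v$. The blocks below $u$ form an interval containing $\anc(v)$. So either all of them are at most $i$, or $u$ is a proper prefix of $i$. In the first case we know which children of $u$ are live. In the second case, the anchors of the children increase from left to right. The pointer therefore goes to the first eligible live child with anchor at most $i$ if there is one, and otherwise is given by the hint. The third entry of the note is determined by $\omega$. So the scheme is $B$-causal.

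\smallskip
\textbf{Step 3 (a small decoder).}
The \emph{neighborhood} of a leaf $w$ consists of the root and all children of the proper prefixes of $w$. It has $1+hQ$ nodes and does not depend on $I$. The instance $u_k$ lists each $w\in S_k$, together with the pairs $(X_{\anc(v)},\rho_{\anc(v)})$ for all $v$ in its neighborhood, in a fixed order.

The decoder has $g$ hardwired. For each listed pair $(X_j,(R_j,C_j))$ it computes $Y_j$ and then $C_j+R_jY_j$. In the experiment defining $\acc(I)$, this recovers the note of every live node in the instance.

Suppose the root is live. To process $w$, the decoder starts from the note of the root and scans its children from left to right, following the first-child and next-sibling pointers. This identifies exactly the live children. If the child on the path to $w$ is live, the decoder repeats the scan one level down. It thus decides whether $w$ is live, relying only on notes of live nodes. It outputs the bit stored at the first live leaf of $S_k$, or $0$ if there is none.

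There are $O(Q^3)$ listed pairs. Each needs $Q$ evaluations of $g$ and one matrix--vector product, for $O(Q^2\log Q)$ gates. The scans cost $O(Q^3\log Q)$ gates in all. So the decoder has size $O(Q^5\log Q)\le Q^6$. Its learner uses $m\le Q^{6c}$ examples, and $N=Q^{6c+1}\ge4m$. We complete the scheme with the corresponding learning test.

\smallskip
\textbf{Step 4 (few blocks are missed).}
Run Lemma~\ref{lem:pad} on all these schemes with $\beta=1/T$. The running time and list sizes are $\poly(Q)$.

Consider any $I$ with $|I|\ge4h\eta M$, and take the offset from Lemma~\ref{lem:tree}. The root is live for this offset. If $p_r$ is the fraction of live leaves in row $r$, then $\sum_rp_r\ge Q$. So a given $S_k$ has no live leaf with probability $\prod_r(1-p_r)\le e^{-Q}$. With probability at least $1-Ne^{-Q}\ge15/16$, the decoder therefore maps every $u_k$ to $z_k$. By Lemma~\ref{lem:test}, this $I$ violates the conclusion of Lemma~\ref{lem:pad}. Hence fewer than $4h\eta M$ blocks are missed, except with probability $1/T$.

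Within each block, predict by plurality voting on its list, and arbitrarily if no candidate survives. A block that is not missed costs $O(\log Q)$ wrong predictions. The expected total is at most
\[
4h\eta T+O(M\log Q)+1=O\bigl(TQ^{-1/(h+1)}\bigr)=O(T^{1-\alpha}).\qedhere
\]
\end{proof}

\subsection{From one valid output to a learner}

Let $W(\lambda,n)$ and $p(\lambda,n)$ be efficiently computable, polynomially bounded, positive integer functions. Call a polynomial-time generator \emph{$(W,p)$-weak} if the following holds for all sufficiently large $\lambda$, all $n$, all seeds and all schedules of width $n$: with probability at least $1/p$, one of its first $W$ outputs is valid.

\begin{proposition}[Converse]\label{prop:converse}
For every efficient class $f$ there is an efficient graph family $F_f$ with a common core such that any $(W,p)$-weak generator for $F_f$ yields a learner for $f$. If $W,p\le\poly(\lambda,\log n)$, the learner is seed-efficient.
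\end{proposition}

\begin{proof}
We write $\lambda,n$ for the parameters of the class and $\lambda',n'$ for those of the game.

\smallskip
\textbf{Step 1 (the family).}
A seed of length $\lambda'=7\kappa$ is read as seven $\kappa$-bit fields. They hold integers $1\le\lambda\le\kappa$ and $n\ge1$, a padded string $b\in\bits^\lambda$, a root key $k_0\in\bits^{3\kappa}$, and a secret $v\in\bits^\kappa$. Seeds not of this form have the zero function. All values below are padded with zeros to length $\lambda'$.

Identify $\bits^\kappa$ with $\F_{2^\kappa}$ in an efficiently computable way. A \emph{bundle} $U$ is a tuple of $3\kappa$ instances from $\bits^n$. We also read it as $3n$ field elements $U[1],\dots,U[3n]$. Its labels form a key $f_b(U)\in\bits^{3\kappa}$. For a key $k=(a,r_0,r_1)$ and a bit $e$, put
\[
\Tag(k;e,U)=r_e+\sum_{j=1}^{3n}U[j]\,a^j .
\]
An index is \emph{well formed} if its binary expansion is a leading $1$ followed by $\kappa$ triples $(w_d,U_d,\tau_d)$, each consisting of a bit, a bundle and a $\kappa$-bit tag. All such indices have the same length $n'=O(\kappa^2n)$. Put $k_d=f_b(U_d)$. The index is \emph{authentic} if $\tau_d=\Tag(k_{d-1};w_d,U_d)$ for all $d\in[\kappa]$.

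The value of $F_f$ is $0$ on indices with at least $2^{\lambda'}$ bits. On shorter indices it is $k_\kappa$ if the index is authentic, and $v$ otherwise. The long indices give a common core. The family is efficient, since $f$ is evaluated only on instances written in the index.

\smallskip
\textbf{Step 2 (a test for labeled samples).}
Given $\lambda$ and $n$, take $\kappa=\lambda+\lceil\log n\rceil^2$. Then $2^\kappa$ is superpolynomial in $\lambda+n$. We may assume that $\lambda+n$ is large, since finitely many cases can be learned by exhaustive search. Let $G$ be the weak generator, and evaluate $W$ and $p$ at $(\lambda',n')$.

Let $\mathcal T$ be the tree of prefixes of the first $W$ strings $w^1,\dots,w^W$ of $\bits^\kappa$. The test takes $m\le3\kappa^2W$ labeled instances, $3\kappa$ for each non-root node $u$ of $\mathcal T$. These instances form a bundle $U_u$, and their given labels form a key $k_u$. The test draws the root key and $v$ uniformly. For each node $ue\in\mathcal T$ with last bit $e$, it sets $\tau_{ue}=\Tag(k_u;e,U_{ue})$.

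The path to $w^j$ now spells a well-formed index $i_j$. Let $\pi$ list $i_1,\dots,i_W$ and then the remaining integers in increasing order. It has width $n'$, and the test can answer queries to it. The test runs $G$ for $W$ rounds on the examples $\tuple{\lambda',i_j,k_{w^j}}$. It accepts if some output $a_t=\tuple{\lambda',i,y}$ satisfies one of these conditions:
\begin{enumerate}
\item[(a)] $y=v$.
\item[(b)] $i=i_j$ and $y=k_{w^j}$ for some $j>t$.
\item[(c)] The index $i$ is well formed and differs from every $i_j$, and $\tau_d=\Tag(k_{w_{<d}};w_d,U_d)$ at the first level $d$ where it departs from the tree.
\end{enumerate}
Here $i$ \emph{departs} at level $d$ if $w_{\le d}\notin\mathcal T$ or $(U_d,\tau_d)\ne(U_{w_{\le d}},\tau_{w_{\le d}})$.

\smallskip
\textbf{Step 3 (true labels).}
If the labels come from $f_b$, the simulation is a real game with seed $(\lambda,n,b,k_0,v)$. The generator has no time to write $2^{\lambda'}$ bits. So a valid output satisfies (a) if its index is not authentic, (b) if its index is some $i_j$, and (c) otherwise. The test accepts with probability at least $1/p$.

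\smallskip
\textbf{Step 4 (random labels).}
Fix the instances and let the labels be independent uniform bits. All keys are then independent and uniform. The secret $v$ is never shown to $G$, and leaf keys enter no tag. So (a) and (b) each have probability at most $2^{-\kappa}$ per round.

For (c), condition on all tags, all leaf keys and the coins of $G$. This fixes the outputs. Each pad $r_e$ is used at most once, so the element $a$ of every internal key and all unused pads remain independent and uniform. Consider an output that first departs at level $d$.
\begin{itemize}
\item If $w_{\le d}\notin\mathcal T$, the tag equation involves an unused pad and holds with probability $2^{-\kappa}$.
\item If $w_{\le d}\in\mathcal T$ and only the tag differs, the equation fails.
\item If the bundle differs, subtracting the known tag shows that $a$ must be a root of a fixed nonzero polynomial of degree at most $3n$.
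\end{itemize}
Altogether the test accepts with probability at most $W(3n+2)2^{-\kappa}\le1/(2p)$.

\smallskip
\textbf{Step 5 (learning).}
We finish with Yao's hybrid argument, as in~\cite{Vadhan}. Draw $m$ examples and a uniform $j\in[m]$. Keep the first $j-1$ labels and replace the others by random bits. To predict the label of $x$, put $x$ in place of the $j$th instance and run the test. Answer with the $j$th random label if the test accepts, and with its complement otherwise.

Let $q_j$ be the acceptance probability when exactly the first $j$ labels are kept. Given $j$, the prediction is correct with probability $1/2+q_j-q_{j-1}$. By Steps 3 and 4, the average over $j$ is at least $1/2+1/(2pm)$. Fixing the examples and coins gives a circuit with this expected accuracy, and Fact~\ref{fact:boost} gives a learner. Under the stronger bound on $W$ and $p$, both $m$ and $p$ are $\poly(\lambda,\log n)$, so the learner is seed-efficient.
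\end{proof}

\subsection{The main theorems}

Let $F^\star$ be the family of Proposition~\ref{prop:converse} for the class of circuits. It has closure dimension zero and a zero-mistake unbounded generator.

\begin{theorem}[Generation under announced schedules and PAC learning]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Circuits are PAC learnable.
\item[\textup{(ii)}] There is $\alpha>0$ such that every efficient graph family has a polynomial-time generator with
\[
\E[\mist_{<W}]\le\poly(\lambda,n)+O(W^{1-\alpha})
\]
for every seed, every announced schedule of width $n$, and every $W$.
\item[\textup{(iii)}] For some polynomial $p$, the family $F^\star$ has a $(p,p)$-weak generator.
\end{enumerate}
In particular, suppose circuits are not PAC learnable. Then for every polynomial-time generator for $F^\star$ and every polynomial $p$, there are infinitely many $\lambda$ with the following property. For some $n$, some seed and some announced schedule of width $n$, the first $p(\lambda,n)$ outputs are all mistakes with probability greater than $1-1/p(\lambda,n)$.
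\end{theorem}

\begin{proof}
Assume (i), and take $h$ and $\alpha$ from Proposition~\ref{prop:predict}. Divide the positions into consecutive epochs of length $T=Q^{h+1}$, for $Q=2,4,8,\dots$. An epoch of length $T$ starts at position $\Omega(T)$ and ends before position $2T$. Its indices have $n+O(\log Q)$ bits. On such indices $F(b,\cdot)$ has a circuit of size $\poly(\lambda+n+\log Q)$, which is at most $Q$ once $Q$ exceeds a fixed polynomial in $\lambda+n$.

Answer arbitrarily in the earlier epochs, which have total length $\poly(\lambda,n)$. In each later epoch, use Proposition~\ref{prop:predict} to predict the next example. This takes polynomial time per round. The epochs that meet the first $W$ positions have geometrically increasing lengths, all $O(W)$. Summing their bounds gives (ii).

Given (ii), choose a polynomial $W\ge2$ with $\E[\mist_{<W}]\le W/2$. By Markov's inequality, some output is valid with probability at least $1/2$. This gives (iii). Proposition~\ref{prop:converse} shows that (iii) implies (i). The last assertion is the negation of (iii).
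\end{proof}

\begin{theorem}[Total mistakes and sample complexity]\label{thm:total}
The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Every efficient class has a seed-efficient learner.
\item[\textup{(ii)}] Every efficient graph family has a polynomial-time generator with $\E[\mist]\le\poly(\lambda,\log n)$ for every seed and every announced schedule of width $n$.
\item[\textup{(iii)}] Statement \textup{(ii)} holds for the families with a common core.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:chain} shows that (i) implies (ii), and (iii) is a special case of (ii). By Markov's inequality, a generator with $\E[\mist]\le q$ is $(2\lceil q\rceil+1,2)$-weak. So (iii) implies (i) by Proposition~\ref{prop:converse}.
\end{proof}

\begin{remark}[The canonical enumeration]
The lower bound of~\cite{LHSJG} gives more than $2^{c_G\lambda}$ expected mistakes within $W=2(\lceil2^{c_G\lambda}\rceil+1)$ canonical rounds, for some $c_G>0$. The generator of Theorem~\ref{thm:main}(ii) makes $o(W)$ expected mistakes at this horizon, whatever the constant. So that lower bound can hold for an efficient graph family only if circuits are not PAC learnable.
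\end{remark}

\begin{remark}[The length of safe outputs]
The points of our common core are exponentially long, as the points of all-row agreement in~\cite{LHSJG} typically are. The gap does not rest on this. By plurality voting over all seeds, an unbounded generator that always uses the next scheduled index makes at most $\lambda+1$ mistakes.
\end{remark}

\begin{remark}[Transductive learning]
The proof of Theorem~\ref{thm:main}(ii) uses only the conclusion of Proposition~\ref{prop:predict}. That conclusion, for some constants $h$ and $0<\alpha<1$, is therefore itself equivalent to the PAC learnability of circuits.
\end{remark}

\section{Beyond announced schedules and PAC learners}\label{sec:beyond}

\subsection{Private schedules}

The lower bound of~\cite{LHSJG} also covers random schedules that are independent of the target and are not announced. Our upper bounds extend to such schedules when they can be sampled efficiently. An \emph{efficient scheduler} takes $1^\lambda$ and a private random tape, and produces a schedule of width $n=\poly(\lambda)$. It outputs the first $t$ entries in time $\poly(\lambda,t)$.

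\begin{fact}[Distributional inversion]\label{fact:invert}
Suppose circuits are PAC learnable. Let $\phi(1^k,r)$ be computable in polynomial time, with $r$ uniform of length $\poly(k)$, and write $y=\phi(1^k,r)$. Then there is a polynomial-time algorithm $A$ such that, for all sufficiently large $k$, the pairs $(y,r)$ and $(y,A(1^k,y))$ are within statistical distance $k^{-2}$.
\end{fact}

This combines standard results. A learner breaks every candidate pseudorandom function at all large lengths~\cite{Valiant,GGM}. Hence there are no infinitely-often one-way functions~\cite{HILL}, and so no infinitely-often distributionally one-way functions~\cite{IL}.

\begin{corollary}[Precommitted private schedules]
Fix an efficient graph family and an efficient scheduler. Under hypothesis \textup{(i)} of Theorem~\ref{thm:main} or Theorem~\ref{thm:total}, a polynomial-time generator with no access to future indices attains the corresponding bound \textup{(ii)}, up to an additive constant. The bound holds for every fixed seed, in expectation over the coins of the scheduler and the generator.
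\end{corollary}

\begin{proof}
Either hypothesis makes circuits PAC learnable. In round $t$, encode $(\lambda,t)$ by an integer $k$ with $t+1\le k\le\poly(\lambda,t)$. Let $\phi$ map a sufficiently long prefix of the scheduler's tape to $\pi_1,\dots,\pi_t$. Apply Fact~\ref{fact:invert} to the observed indices, and extend the resulting tape with fresh bits. This defines a simulated schedule. Run the announced-schedule generator from the start, on the real history and the simulated schedule, and return its output for round $t$.

For large $k$, the observed indices together with the simulated tape are within distance $(t+1)^{-2}$ of the observed indices together with the true tape. For a fixed seed, the history and the set of valid outputs depend only on the observed indices. So the probability of a mistake rises by at most $(t+1)^{-2}$. These terms and the finitely many exceptional $k$ contribute $O(1)$.
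\end{proof}

\begin{remark}[Other efficiently enumerated languages]
Suppose the $t$th element of a distinct enumeration of $L_b$ is computable from $(b,t)$ in time $\poly(\lambda+\log t)$. Proposition~\ref{prop:predict} applies to the circuit that maps $t$ to this element. If circuits are PAC learnable, we again get $\poly(\lambda)+O(W^{1-\alpha})$ expected mistakes. Here the language need not be a graph, and its order may depend on the seed.
\end{remark}

\subsection{Natural proofs do not suffice}

Natural proofs break cryptography~\cite{RR}, and they give learners that use membership queries under the uniform distribution~\cite{CIKK}. One might hope to use them in Proposition~\ref{prop:predict}, whose proof relativizes. The next theorem rules out a relativizing argument of this kind, using the very collection of~\cite{LHSJG}.

\begin{theorem}[The random-oracle separation survives natural proofs]\label{thm:barrier}
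There is a random pair of oracles $(H,O)$, in which the values $H(b,i)\in\bits^{|b|}$ are uniform and independent, such that almost surely:
\begin{enumerate}
\item[\textup{(a)}] As $k\to\infty$, the oracle $O$ flags an $o(1)$ fraction of the strings of length $2^k$. For all large $k$, it flags the truth table of every $k$-input circuit with $H$- and $O$-gates and at most $2^{k/20}$ wires.
\item[\textup{(b)}] For every uniform generator $G$ limited to $\poly(\lambda,t)$ queries to $(H,O)$ in round $t$, there is $c_G>0$ such that the following holds for all large $\lambda$. For some $b\in\bits^\lambda$, under the canonical enumeration of the graph of $H(b,\cdot)$, the generator makes more than $2^{c_G\lambda}$ expected mistakes in its first $2(\lceil2^{c_G\lambda}\rceil+1)$ rounds.
\end{enumerate}
\end{theorem}

By (a), the unflagged strings form a natural property against circuits of exponential size. So there are no one-way functions relative to $(H,O)$~\cite{RR,GGM,HILL}.

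\begin{proof}[Proof idea]
Reveal one planted row of each length in order, and track the conditional probability that a given string is the truth table of a small circuit. For a real truth table, this martingale either starts large or grows by an enormous factor. The oracle flags a string if its martingale starts large, or grows sharply within one step or within one of a few random time intervals. At a time outside these intervals, the generator is unlikely to name any string whose flag depends on the future. The full proof is in Appendix~\ref{app:barrier}.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{What the equivalence says.}
With unlimited computation, generation is easier than identification. With polynomial time and announced schedules, generating all efficient graph families is exactly as hard as PAC learning all efficient classes, and closure dimension zero does not change this. Theorem~\ref{thm:main} also amplifies success in a game with no feedback. An inverse-polynomial chance of one valid output on $F^\star$ yields a vanishing mistake rate on every efficient graph family.

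\paragraph{Open problems.}
We do not know whether hardness of PAC learning gives a separation under the canonical schedule itself, since our converse uses the schedule to carry the hard instances. We also do not know whether ordinary PAC learning gives polynomially many total mistakes. Proposition~\ref{prop:chain} uses blocks of every length, and the decoders for long blocks have short seeds but large circuits. Finally, our upper bounds do not cover secret adversarial schedules.

\appendix
\section{Proof of the oracle barrier}\label{app:barrier}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\textbf{Step 1 (planting).}
We adapt the planting argument of~\cite{LHSJG}. Independently sample a uniform oracle $H_0$, uniform seeds $b_\lambda\in\bits^\lambda$, and uniform values $y_{\lambda,i}\in\bits^\lambda$ for all $\lambda,i\in\N$. Let $H$ agree with $H_0$, except that $H(b_\lambda,i)=y_{\lambda,i}$. Then $H$ is uniform.

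Reveal the planted data over time, one length after another. Length $\lambda$ takes $2^\lambda$ steps. Its step $i<2^\lambda$ reveals $y_{\lambda,i}$, and its last step reveals $b_\lambda$ and the rest of the row. Step $i$ of length $\lambda$ occurs at time $2^\lambda-2+i$.

\smallskip
\textbf{Step 2 (the oracle).}
We define $O$ on strings of length $N=2^k$ by induction on the \emph{level} $k$. Nothing is flagged at other lengths or below a sufficiently large constant level. Put $s=\lfloor2^{k/20}\rfloor$ and $S=2^{s+1}-2$. Call $z\in\bits^N$ \emph{simple} if it is the truth table of an oracle circuit with at most $s$ wires. There are at most $2^{s^2}$ simple strings. Their circuits query $H$ only on seeds of length at most $s$, and $O$ only at lower levels.

For each pair of integers $(a,j)$ with $0\le a\le s+1$ and $0\le j2^a<S$, independently \emph{mark} the time interval
\[
\bigl(j2^a,\ \min\{(j+2)2^a,S\}\bigr]
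\]
with probability $s^{-7}$. A \emph{cell} of level $k$ is a marked interval or a unit interval $(\tau-1,\tau]$ with $\tau\in[S]$. There are at most $2^{s+3}$ cells.

Let $P_\tau(z)$ be the conditional probability that $z$ is simple, given $H_0$, the marks of lower levels, and the data revealed by time $\tau$. This is a nonnegative martingale in $\tau$, and $\sum_zP_\tau(z)\le2^{s^2}$. The oracle flags $z$ if $P_0(z)\ge2^{-N/2}$, or if some cell $(u,u']$ \emph{fires}, meaning that
\[
P_\tau(z)\ge\max\{2^{-N/2},\,2^{3s}P_u(z)\}\qquad\text{for some }\tau\in(u,u'].
\]
Thus level $k$ of $O$ is determined by $H_0$, the marks up to level $k$, and the data revealed by time $S$. Applying this to the lower levels shows that $P_S(z)$ is the indicator that $z$ is simple.

\smallskip
\textbf{Step 3 (part (a)).}
A flagged string has $P_\tau(z)\ge2^{-N/2}$ for some $\tau\le S$. So at most $(S+1)2^{s^2+N/2}=o(2^N)$ strings are flagged.

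Now condition on $H_0$, all planted data and the marks of lower levels. This fixes the simple strings and their martingales, and leaves the marks of level $k$ independent. Let $z$ be simple with $P_0(z)<2^{-N/2}$. For $0\le r\le R=\lfloor N/(6s)\rfloor$, let $\tau_r\in[S]$ be the first time at which $P_\tau(z)\ge2^{-N/2+3sr}$. Any cell containing both $\tau_r$ and $\tau_{r+1}$ fires. In particular, a unit cell fires if two of these times coincide.

Otherwise, for each $r<R$ choose $(a,j)$ with
\[
2^{a-1}<\tau_{r+1}-\tau_r\le2^a,\qquad j2^a<\tau_r\le(j+1)2^a .
\]
The interval of this pair contains both times. The intervals $(\tau_r,\tau_{r+1}]$ are disjoint, so each pair is chosen for at most four values of $r$. The probability that none of the chosen intervals is marked is therefore at most $\exp(-s^{-7}R/4)$. Since $N\ge s^{20}$, the union bound $2^{s^2}\exp(-s^{-7}R/4)$ is summable over $k$. The Borel--Cantelli lemma gives (a).

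\smallskip
\textbf{Step 4 (the future stays hidden).}
Suppose $G$ makes at most $\poly(\lambda)(t+1)^d$ queries in round $t$, on every execution. Put $c_G=1/(2d+2)$ and $W=2(\lceil2^{c_G\lambda}\rceil+1)$. For large $\lambda$ we have $W<2^\lambda$, and the first $W$ rounds use $q\le2^{\lambda/2+o(\lambda)}$ queries. Take the target $b_\lambda$, fix a round $t<W$, and put $\tau=2^\lambda-2+t$.

Call $\tau$ \emph{covered} if $u<\tau<u'$ for some cell $(u,u']$ of any level. A level with $s<\lambda$ has $S\le\tau$ and cannot cover $\tau$. Any other level covers it with probability at most $2(s+2)s^{-7}$. Since $s$ grows geometrically with $k$, the time $\tau$ is covered with probability $O(\lambda^{-6})$.

Condition on $H_0$, all marks, the coins of $G$, and the data revealed by time $\tau$. Suppose $\tau$ is not covered. Define a shadow run of $G$ through round $t$ on the real history, with these oracle answers:
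\begin{itemize}
\item An $H$-query is answered by $H$ if its seed is shorter than $\lambda$, and by $H_0$ otherwise.
\item An $O$-query is answered using only $P_0$ and the cells that end by time $\tau$.
\end{itemize}
The conditioning fixes the whole shadow run.

An $H$-answer is wrong only if the query hits an unrevealed planted seed, which has probability at most $2^{-\lambda}$. An $O$-answer is wrong only if $s\ge\lambda$ and some cell $(u,u']$ of that level with $u\ge\tau$ fires. The coins and the additional marks are independent of the variables that define $P$, so $P$ remains a martingale from time $\tau$ on. By the maximal inequality for nonnegative martingales, each such cell fires with probability at most $2^{-3s}$. So the answer is wrong with probability at most $2^{3-2s}\le2^{-\lambda}$.

Hence the real and shadow runs agree, except with probability $q2^{-\lambda}$. The shadow output is valid with probability at most $2^{-\lambda}$, since every $y_{\lambda,j}$ with $j>t$ is still uniform. Altogether,
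\[
\P[a_t\text{ is valid}]\le O(\lambda^{-6})+(q+1)2^{-\lambda}=O(\lambda^{-6}).
\]

\smallskip
\textbf{Step 5 (part (b)).}
Let $V_\lambda$ be the fraction of valid outputs among the first $W$, averaged over the coins of $G$ only. Step 4 gives $\E[V_\lambda]=O(\lambda^{-6})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $V_\lambda<1/2$ for all large $\lambda$. The target $b_\lambda$ then forces more than $W/2>2^{c_G\lambda}$ expected mistakes. There are countably many uniform generators, so this holds for all of them simultaneously, together with (a).
\end{proof}

\end{document}
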